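# Approximate Controllability of a Parabolic Integro-Differential Equation with an Inexact Kernel: A Gevrey Threshold and a Logarithmic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the distributed control problem

$$
\frac{\partial y}{\partial t}+Ay=\int_0^t b(t-s)\,y(s)\,ds+Gu,\qquad y(0)=y_0,
$$

where $A$ is the Dirichlet Laplacian on a smooth bounded domain $\Omega$, $b$ is a scalar kernel, and the control acts on a nonempty open set $\omega$ that is not dense in $\Omega$. We ask how close a single control can bring the state to a target when $b$ is known only up to an error $\eta$. The error is measured in a Gevrey norm of order two, indexed by a length $\ell$. If $\ell$ exceeds a finite number $\ell_0(\Omega,\omega)$ and the kernels are bounded in this norm, every $L^2$ target is reached within $O(\eta)$. If $\ell<L=\sup_\Omega\operatorname{dist}(\cdot,\omega)$, the best accuracy over the unit ball of targets in $D(A^{s/2})$, $s>0$, has exact order $|\log\eta|^{-s}$. When $\Omega$ and $\omega$ are intervals, $\ell_0=L$. We also prove that every deterministic method that reads a $C^m$ kernel at $n$ points has worst-case error at least $c(\log n)^{-s}$ on these targets, however large $m$ is. The penalty method attains this rate.

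## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $T>0$. We consider the controlled equation

$$
\frac{\partial y}{\partial t}+Ay=\int_0^t b(t-s)\,y(s)\,ds+Gu(t),\quad t\in[0,T],\qquad y(0)=y_0\in X. \tag{1.1}
$$

Here $X=L^2(\Omega)$, $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, and $b\in C[0,T]$ is real. The control belongs to $Y=L^2(0,T;L^2(\omega))$, where $\omega\subset\Omega$ is open and nonempty, and $G$ is extension by zero. We assume throughout that

$$
L:=\sup_{x\in\Omega}\operatorname{dist}(x,\omega)>0 .
$$

Equations of this kind describe diffusion in media with memory. Their kernels are rarely available exactly: they are fitted to measurements, and a quadrature rule sees only finitely many of their values.

Approximate controllability of heat equations with memory was studied by Barbu and Iannelli [1]. Halanay and Pandolfi [11] showed that it is inherited from the heat equation for scalar convolution kernels. Null controllability fails in general [10, 11]. Wang, Zhang and Zuazua [22] decomposed the flow for analytic kernels into a parabolic part and parts created by the memory. A recent survey is [5]. Without memory, Fernández-Cara and Zuazua [8] estimated the exponentially large cost of approximate controls. In these works the equation is known exactly. Steering a family of systems with one control is the subject of ensemble control; see Li and Khaneja [16].

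On the numerical side, Boyer, Hubert and Le Rousseau [3] proved uniform controllability and error estimates for discretized parabolic equations without memory. Recent discrete Carleman estimates are in [17]. Burman, Nechita and Oksanen [4] determined the best possible convergence rate in elliptic unique continuation.

Our starting point is the paper of Kumar, Pani and Joshi [13], which treats a class of equations containing (1.1). They compute controls by penalization, Galerkin approximation and time stepping with the left rectangle rule. Their approximation theorems allow a general control operator and give no rate. Their algebraic error estimate concerns the state for a given control, with $G=I$. We determine how accurate such a procedure can be when the control is localized. No result of [13] is used in the proofs.

To formulate the problem, let $f_\lambda^b$, for $\lambda>0$, solve $f'+\lambda f=b*f$ with $f(0)=1$. Here $*$ is convolution over $(0,t)$. Iteration gives

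$$
f^b_\lambda(t)=e^{-\lambda t}+\int_0^tK_b(t,\tau)e^{-\lambda\tau}d\tau,\qquad K_b(t,\tau)=\sum_{j\ge1}\frac{\tau^j}{j!}\,b^{*j}(t-\tau). \tag{1.2}
$$

Define $S_b(t)=f^b_A(t)$ by the spectral theorem. The mild solution of (1.1) satisfies

$$
y(T)=S_b(T)y_0+\mathcal E_bu,\qquad \mathcal E_bu=\int_0^TS_b(t)\,Gu(T-t)\,dt .
$$

By (1.2), on bounded subsets of $C[0,T]$ these operators are uniformly bounded and

$$
\|S_{b_1}(t)-S_{b_2}(t)\|+\|\mathcal E_{b_1}-\mathcal E_{b_2}\|\le C\|b_1-b_2\|_\infty. \tag{1.3}
$$

For a target $y_d\in X$, put $z_b=y_d-S_b(T)y_0$. The admissible controls for the tolerance $\delta$ form the set $U_\delta(b)=\{u\in Y:\|\mathcal E_bu-z_b\|\le\delta\}$. Unless stated otherwise, we normalize $\|y_0\|+\|y_d\|\le1$.

**Definition 1.1.** The *best accuracy* over a set $\mathcal B$ of kernels is

$$
\delta_*(\mathcal B)=\inf_{u\in Y}\ \sup_{b\in\mathcal B}\|\mathcal E_bu-z_b\| .
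$$

**Definition 1.2.** For $\ell>0$, let $\mathcal G_\ell$ be the Banach space of $g\in C^\infty[0,T]$ with

$$
\|g\|_\ell=\sup_{j\ge0}\frac{\|g^{(j)}\|_\infty}{M_j}<\infty,\qquad M_j=(2j)!\,\Big(\frac{2}{\ell^2}\Big)^j .
$$

A larger $\ell$ gives a smaller space.

**Main Problem.** Estimate $\delta_*(\mathcal B)$ when $\mathcal B$ consists of

(i) the kernels within distance $\eta$ of a given kernel $b_0$;

(ii) the kernels of a given smoothness that agree with $b_0$ at $n$ points.

Multiplying (1.3) by the cost of the control gives only a logarithmic upper bound. We show that this bound is optimal if $\ell<L$. In that range, only the frequencies up to order $\log(1/\eta)$ can be produced far from $\omega$ (Theorem 3.1).

For $\ell>\ell_0$ and kernels bounded in $\mathcal G_\ell$, the accuracy is instead $O(\eta)$, although the controls are just as large (Theorem 2.1). Here $\ell_0$ is finite for every $\omega$, and $\ell_0=L$ for intervals. For $C^m$ kernels, the answer to (ii) is again logarithmic (Theorems 3.2 and 4.1). To our knowledge, both the linear estimate and the lower bounds are new. The lower bounds apply a fortiori to every larger class of memory operators. The linear estimate is proved only for (1.1).

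Section 2 constructs the stable controls, and Section 3 proves the lower bounds. Section 4 applies both to numerical methods. Section 5 works out a one-dimensional example.

The constants $c,C>0$ may depend on $\Omega,\omega,T$ and on the parameters fixed in each statement. They never depend on the data, the control, or the variables $\delta,\eta,n,\xi,\lambda,j$.

## 2. Existence of controls that are stable with respect to the kernel

Let $\Pi_\xi$ be the spectral projection of $A$ onto the eigenvalues $\lambda\le\xi^2$, and put $W(s)=\cos(s\sqrt A)$. We use three known facts.

**(F1)** There is $C_\omega$ such that $\|v\|\le C_\omega e^{C_\omega\xi}\|v\|_{L^2(\omega)}$ for all $v\in\Pi_\xi X$ [15]. By duality, every such $v$ equals $\Pi_\xi G\psi$ for some $\psi\in L^2(\omega)$ with $\|\psi\|\le C_\omega e^{C_\omega\xi}\|v\|$.

**(F2)** For $0<\theta\le T$ and $v\in X$, there is $\tilde u\in L^2(0,\theta;L^2(\omega))$ with $\int_0^\theta e^{-\tau A}G\tilde u(\tau)d\tau=e^{-\theta A}v$ and $\|\tilde u\|\le Ce^{C/\theta}\|v\|$ [8].

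**(F3)** Let $D\subset\Omega$ be open and put $D_a=\{x\in\Omega:\operatorname{dist}(x,D)<a\}$ for $a>0$. Finite speed of propagation gives $\|W(s)v\|_{L^2(D)}\le\|v\|_{L^2(D_a)}$ for $|s|\le a$.

Let $T_w\in[0,\infty]$ be the infimum of the times $\tau$ for which all solutions of $\phi''+A\phi=0$ satisfy

$$
\|\phi(0)\|^2+\|A^{-1/2}\phi'(0)\|^2\le C_\tau\int_0^\tau\|\phi(s)\|^2_{L^2(\omega)}ds. \tag{2.1}
$$

The first lemma uses the Volterra substitution of [11].

**Lemma 2.1.** *Let $\|b\|_\infty\le\Lambda$, $\xi\ge1$ and $v\in\Pi_\xi X$. There is $u\in Y$ with $\mathcal E_bu=v$ and $\|u\|\le Ce^{C\xi}\|v\|$.*

**Proof.** Apply (F2) to $e^{\theta A}v$ with $\theta=T/\xi$, and extend $\tilde u$ by zero. Then $\int_0^Te^{-\tau A}G\tilde u\,d\tau=v$ and $\|\tilde u\|\le Ce^{C\xi}\|v\|$. By (1.2), it suffices to solve

$$
u(T-\tau)+\int_\tau^TK_b(t,\tau)\,u(T-t)\,dt=\tilde u(\tau).
$$

This Volterra equation has a bounded kernel, so it has a solution with $\|u\|\le C\|\tilde u\|$. ∎

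Put $q_j=M_{j+1}/M_j$. This sequence increases, and $q_j\asymp(j+1)^2$. We have

$$
(b*\phi)^{(j)}=b^{(j)}*\phi+\sum_{i<j}b^{(i)}(0)\,\phi^{(j-1-i)},\qquad \sum_{i<j}M_iM_{j-1-i}\le jM_{j-1}\le CM_j .
$$

Hence

$$
\|(b*\phi)^{(j)}\|_\infty\le C\|b\|_\ell\,M_j\,\max_{i\le j}\frac{\|\phi^{(i)}\|_\infty}{M_i}. \tag{2.2}
$$

In particular, $\|b*\phi\|_\ell\le C\|b\|_\ell\|\phi\|_\ell$.

**Lemma 2.2.** *For $\lambda\ge q_0$, the operator $\frac{d}{dt}+\lambda$ has a linear right inverse $J_\lambda:\mathcal G_\ell\to\mathcal G_\ell$ with $\|J_\lambda\|\le C\lambda^{-1/2}$.*

**Proof.** Let $m$ be the least index with $q_m>\lambda$, so that $m\asymp\sqrt\lambda$. The solutions of $g'+\lambda g=h$ differ by multiples of $e^{-\lambda t}$. Exactly one of them satisfies $g^{(m)}(0)=0$, and we call it $J_\lambda h$.

Let $\|h\|_\ell\le1$ and $a_j=\|g^{(j)}\|_\infty/M_j$. We use the equations $g^{(j+1)}+\lambda g^{(j)}=h^{(j)}$. Integrating the one with $j=m$ gives $a_m\le1/\lambda$. They also give

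$$
a_j\le\frac{1+q_ja_{j+1}}{\lambda}\le\frac1\lambda+a_{j+1}\quad(j<m),\qquad
a_{j+1}\le\frac{1+\lambda a_j}{q_j}\le\frac1{q_j}+a_j\quad(j\ge m).
$$

Therefore $\sup_ja_j\le(m+1)/\lambda+\sum_{j\ge m}1/q_j\le C\lambda^{-1/2}$. ∎

The next splitting is in the spirit of [22]. What we need from it is a remainder that lies in $\mathcal G_\ell$ uniformly in $\lambda$, with no loss in $\ell$.

**Lemma 2.3.** *Fix $\ell,\Lambda>0$. For $\|b\|_\ell\le\Lambda$ and $\lambda>0$ one can write*

$$
f^b_\lambda(t)=\alpha_b\,e^{-p_bt}+g_b(t),\qquad |\alpha_b|\le2,\quad |p_b-\lambda|\le\min(1,\lambda/2),
$$

*with real $\alpha_b,p_b$, in such a way that*

$$
|\alpha_{b_1}-\alpha_{b_2}|+|p_{b_1}-p_{b_2}|+\|g_{b_1}-g_{b_2}\|_\ell\le C\lambda^{-1/2}\|b_1-b_2\|_\ell .
$$

**Proof.** Consider the system

$$
h=J_\lambda\big(b-h(0)h\big),\qquad g=J_\lambda\big(b*g+(1-g(0))h\big).
$$

By Lemma 2.2 and (2.2), there is $\lambda_*\ge\max(2,q_0)$ with the following property. For $\lambda\ge\lambda_*$, the right side maps the set $\{\|h\|_\ell\le1,\ \|g\|_\ell\le1\}$ into itself and is a contraction with ratio $1/2$. Its fixed point is Lipschitz in $b$ with constant $C\lambda^{-1/2}$.

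Set $p=\lambda+h(0)$ and $\alpha=1-g(0)$. Then $h'+ph=b$, so $b*e^{-p\,\cdot}=h-h(0)e^{-pt}$. The function $f=\alpha e^{-pt}+g$ therefore satisfies $f(0)=1$ and

$$
f'+\lambda f=\alpha\big(h-h(0)e^{-pt}\big)+b*g=b*f .
$$

Thus $f=f_\lambda^b$.

For $\lambda<\lambda_*$, take $\alpha_b=1$, $p_b=\lambda$ and $g_b=f^b_\lambda-e^{-\lambda t}$. Suppose that $\phi'+\lambda\phi=b*\phi+h$ with $h\in\mathcal G_\ell$, and put

$$
N_j=\|h\|_\ell+\max_{i\le j}\|\phi^{(i)}\|_\infty/M_i .
$$

By (2.2), $N_{j+1}\le(1+C/q_j)N_j$. Since $\sum1/q_j<\infty$, we get $\|\phi\|_\ell\le C(\|\phi\|_\infty+\|h\|_\ell)$.

Apply this first to $f_\lambda^{b_2}$ with $h=0$. Then apply it to $f_\lambda^{b_1}-f_\lambda^{b_2}$ with $h=(b_1-b_2)*f_\lambda^{b_2}$. The sup norms are controlled by (1.2), and we obtain $\|g_{b_1}-g_{b_2}\|_\ell\le C\|b_1-b_2\|_\ell$. ∎

Let $\Phi(f)=\int_0^Tk(t)f(t)\,dt$ with $k$ continuous. Write $\|\Phi\|_*$ for its norm on $\mathcal G_\ell$, and put $P(p)=\Phi(e^{-p\,\cdot})$. Lemma 2.3 gives

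$$
|\Phi(f_\lambda^{b_1})-\Phi(f_\lambda^{b_2})|\le\frac{C\|b_1-b_2\|_\ell}{\sqrt\lambda}\Big(\|\Phi\|_*+\sup_{|p-\lambda|\le\min(1,\lambda/2)}\big(|P(p)|+|P'(p)|\big)\Big). \tag{2.3}
$$

One choice of $k$ is the series familiar from the flatness approach [14] and from transmutation [7, 20]. For $0<\varepsilon\le T/2$, take a function $\rho\ge0$ of Gevrey order $3/2$, supported in $(0,\varepsilon)$, with $\int\rho=1$. Set

$$
k(s,t)=\sum_{j\ge0}\frac{(-1)^js^{2j}}{(2j)!}\rho^{(j)}(t),\qquad \Phi_s(f)=\int_0^Tk(s,t)f(t)\,dt .
$$

The series converges with all its derivatives for $s\in\mathbb C$. With a hat denoting the Laplace transform, integration by parts gives

$$
\Phi_s(e^{-p\,\cdot})=\hat\rho(p)\cos(s\sqrt p). \tag{2.4}
$$

Estimating the series term by term bounds $\|\Phi_s\|_*$ only for $s<\ell/\sqrt2$. To reach every $s<\ell$, we use the holomorphic extension of solutions of the heat equation to a square, as in [19]. The factor $\sqrt2$ also occurs in the tracking problem studied by Davron and Lissy [6].

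**Lemma 2.4.** *Let $0<S<\ell$. Then $\|\Phi_s\|_*\le C$ for $0\le s\le S$, with $C$ independent of $\varepsilon$ and $\rho$.*

**Proof.** Let $\|g\|_\ell\le1$, and choose $a$ with $S<2a<\ell$. For $0\le\tau\le T/2$ put

$$
H(s,\tau)=\int_0^\varepsilon k(s,t)g(t+\tau)\,dt=\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\int_0^\varepsilon\rho(t)g^{(j)}(t+\tau)\,dt .
$$

This function is entire in $s$, solves $H_\tau=H_{ss}$, and satisfies $H(s,0)=\Phi_s(g)$. For $|s|\le\sqrt2\,a$ we have $|H|\le\sum_j(2a/\ell)^{2j}=C$. This proves the claim for $s\le a$, so we may assume $S>a$.

The function $V(x,\tau)=H(a+ix,T/2-\tau)$ solves $V_\tau=V_{xx}$, and $|V|\le C$ on $[-a,a]\times[0,T/2]$. Fix $a'$ with $S-a<a'<a$, and take $\chi\in C_c^\infty(-a,a)$ equal to $1$ on $[-a',a']$. Let $\Gamma$ be the heat kernel on $\mathbb R$. For real $|x|<a'$, Duhamel's formula for $\chi V$ reads

$$
\begin{aligned}
V(x,\tfrac T2)={}&\int\Gamma(x-x',\tfrac T2)\,\chi(x')V(x',0)\,dx'\\
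&+\int_0^{T/2}\!\!\int\Big[\big(\chi''(x')+2\chi'(x')\partial_{x'}\big)\Gamma(x-x',\tfrac T2-\tau)\Big]V(x',\tau)\,dx'd\tau .
\end{aligned}
$$

In the second integral $|x'|\ge a'$. Hence $\operatorname{Re}(x-x')^2$ has a positive lower bound there when $x$ lies in a compact subset of the square $|\operatorname{Re}x|+|\operatorname{Im}x|<a'$. The identity extends holomorphically to this square and bounds $V(\cdot,T/2)$ on its compact subsets. For $a\le s\le S$, take $x=i(a-s)$. ∎

**Theorem 2.1.** *There is a finite number $\ell_0=\ell_0(\Omega,\omega)\le T_w/2$ with the following property. Let $\ell>\ell_0$ and $\Lambda>0$. For every kernel $b_0$ with $\|b_0\|_\ell\le\Lambda$, all data with $\|y_0\|+\|y_d\|\le1$, and every $\delta>0$, there is $u\in Y$ such that*

$$
\|\mathcal E_bu-z_b\|\le\delta+C\|b-b_0\|_\ell\qquad\text{whenever }\|b\|_\ell\le\Lambda .
$$

*The constant $C$ depends only on $\Omega,\omega,T,\ell,\Lambda$.*

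**Proof.** Define a seminorm on $Y$ by

$$
[u]=\sup\Big\{\frac{\|(\mathcal E_{b_1}-\mathcal E_{b_2})u\|}{\|b_1-b_2\|_\ell}:\ b_1\ne b_2,\ \ \|b_1\|_\ell,\|b_2\|_\ell\le\Lambda\Big\}.
$$

By (1.3), $[u]\le C\|u\|$. It suffices to find, for each $z\in X$, a control with

$$
\|\mathcal E_{b_0}u-z\|\le\tfrac12\|z\|,\qquad [u]\le C\|z\|. \tag{2.5}
$$

Indeed, apply (2.5) to $z_{b_0}$ and then to the successive residuals. After $N$ steps, the sum of the controls has residual at most $2^{-N}\|z_{b_0}\|$ and seminorm at most $2C\|z_{b_0}\|$. Since $\|z_b-z_{b_0}\|\le C\|b-b_0\|_\ell$, the theorem follows.

*Case 1: $\ell>T_w/2$.* Choose $S$ with $T_w/2<S<\ell$. Apply (2.1) on $(-S,S)$ to the even solutions $W(s)\phi_0$. By duality, there is $v\in L^2(0,S;L^2(\omega))$ with

$$
\int_0^SW(s)Gv(s)\,ds=z,\qquad\|v\|\le C\|z\| .
$$

Set $u_1(T-t)=\int_0^Sk(s,t)v(s)\,ds$, so that

$$
\mathcal E_bu_1=\int_0^S\Phi_s(f_A^b)\,Gv(s)\,ds .
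$$

By (2.4), $\mathcal E_0u_1=\hat\rho(A)z$. We choose $\varepsilon$ so small that $\|\mathcal E_0u_1-z\|\le\|z\|/4$.

The right side of (2.4) and its $p$-derivative are bounded for $p>0$, uniformly in $\varepsilon$ and $s\le S$. Hence (2.3) and Lemma 2.4 yield

$$
\|A^{1/2}(\mathcal E_{b_1}-\mathcal E_{b_2})u_1\|\le C\|b_1-b_2\|_\ell\|z\| .
$$

In particular, $[u_1]\le C\|z\|$, and $r=(\mathcal E_{b_0}-\mathcal E_0)u_1$ satisfies $\|A^{1/2}r\|\le C\|z\|$.

Fix $\xi\ge1$, independent of $z$ and $b_0$, such that $\|(I-\Pi_\xi)r\|\le\|z\|/4$. Lemma 2.1 provides $u_2$ with $\mathcal E_{b_0}u_2=\Pi_\xi r$ and $\|u_2\|\le C\|z\|$. Then $u=u_1-u_2$ satisfies (2.5).

*Case 2: arbitrary $\omega$ and large $\ell$.* Fix $K\ge1$ with $K^2/2\ge C_\omega K+5$, and assume $\ell\ge\sqrt8\,e^{K^2/4}$.

Let $\xi\ge\max(4,2/T)$ be a power of two, and put $z^\xi=(\Pi_\xi-\Pi_{\xi/2})z$. Take $\rho\in C_c^\infty(1/\xi,2/\xi)$ with $\rho\ge0$ and $\int\rho=1$. We use (2.3) with $k=\xi^{-2\xi}\rho^{(\xi)}$, a derivative of the even order $\xi$. Then

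$$
P(p)=(p/\xi^2)^\xi\,\hat\rho(p),\qquad\|\Phi\|_*\le\xi^{-2\xi}M_\xi\le(8/\ell^2)^\xi\le e^{-K^2\xi/2}.
$$

The location of the support of $\rho$ and the inequality $xe^{-x}\le e^{-x/2}$ give

$$
P\ge e^{-4\xi}\ \text{ on }[\xi^2/4,\xi^2],\qquad P\le e^{-K^2\xi/2}\ \text{ on }[K^2\xi^2,\infty),\qquad\Big|\frac{P'}{P}\Big|\le\frac{10}{\xi}\ \text{ on }[\xi^2/8,\infty).
$$

By (F1), there is $\psi\in L^2(\omega)$ with

$$
\Pi_{K\xi}G\psi=P(A)^{-1}z^\xi,\qquad\|\psi\|\le C_\omega e^{(C_\omega K+4)\xi}\|z\| .
$$

The choice of $K$ then gives

$$
\|P(A)G\psi-z^\xi\|+\|\Phi\|_*\|\psi\|\le Ce^{-\xi}\|z\|. \tag{2.6}
$$

Set $u^\xi(T-t)=k(t)\psi$, so that $\mathcal E_bu^\xi=\Phi(f_A^b)G\psi$. Only eigenvalues $\lambda>\xi^2/4$ occur in $G\psi$. For these, the bound on $P'/P$ shows that the supremum in (2.3) is at most $CP(\lambda)$. Consequently

$$
[u^\xi]\le\frac C\xi\Big(\|P(A)G\psi\|+\|\Phi\|_*\|\psi\|\Big)\le\frac C\xi\|z\| .
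$$

Since $\mathcal E_0u^\xi=P(A)G\psi$, this bound and (2.6) also give $\|\mathcal E_{b_0}u^\xi-z^\xi\|\le C\|z\|/\xi$.

Sum $u^\xi$ over the powers of two in $[\xi_0,\xi_1]$. Choose the power $\xi_0$, independent of $z$ and $b_0$, so that the errors add up to at most $\|z\|/4$. Choose the power $\xi_1$ so that $\|(I-\Pi_{\xi_1})z\|\le\|z\|/4$. Finally, add the control of Lemma 2.1 for the kernel $b_0$ and the target $\Pi_{\xi_0/2}z$. The result satisfies (2.5).

The theorem holds with $\ell_0=\min\{T_w/2,\ \sqrt8\,e^{K^2/4}\}$. ∎

## 3. Lower bound theorems

Fix $b_0\in C[0,T]$ and $u\in Y$, and extend both by zero to $t>T$. Formula (1.2) then defines $S_{b_0}(t)$ for all $t\ge0$, with $\|S_{b_0}(t)\|\le\cosh(t\|b_0\|_\infty^{1/2})$. In this section we write

$$
y=S_{b_0}*Gu,\qquad w=S_{b_0}*y,\qquad R(z,\xi)=\|(I-\Pi_\xi)z\| .
$$

Thus $y(T)=\mathcal E_{b_0}u$, and $w$ governs the derivative of the final state with respect to the kernel.

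No bound on $u$ is available, so terms of higher order in the perturbation cannot simply be neglected. The first lemma deals with them by delaying the perturbation.

**Lemma 3.1.** *Let $g\in C[0,T]$ vanish on $[0,r]$, where $0<r\le T$. If $\|\mathcal E_{b_0+\alpha g}u\|\le Q$ for all $\alpha\in[-1,1]$, then $\|(g*w)(T)\|\le TQ/r$.*

**Proof.** Variation of constants gives

$$
S_{b_0+\alpha g}=\sum_{j\ge0}\alpha^j\,g^{*j}*S_{b_0}^{*(j+1)}\quad\text{on }[0,T].
$$

Since $g^{*j}$ vanishes for $t\le jr$ when $j\ge1$, the map $\alpha\mapsto\mathcal E_{b_0+\alpha g}u$ is a polynomial of degree at most $T/r$. Its derivative at $0$ is $(g*w)(T)$. Apply Bernstein's inequality $|P'(0)|\le\deg P\cdot\max_{[-1,1]}|P|$ to its inner product with an arbitrary unit vector. ∎

Fix $\gamma>\max(1,\|b_0\|_\infty^{1/2},2\|b_0\|_{L^1})$. For $\operatorname{Re}p\ge\gamma$, put $\mu=(p-\hat b_0(p))^{1/2}$. Then $\hat y,\hat w\in D(A)$, and

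$$
(\mu^2+A)\hat y=G\hat u,\qquad(\mu^2+A)\hat w=\hat y. \tag{3.1}
$$

Since $|\hat b_0(p)|\le\|b_0\|_{L^1}\le|p|/2$, we have $|\arg\mu|\le\pi/3$, $|\mu|^2\asymp|p|$ and $|\mu-\sqrt p|\le C$.

The zeros of $2+\cosh2x$ satisfy $2x=\pm\log(2+\sqrt3)+(2k+1)\pi i$, so they lie outside the sector $|\arg x|\le\pi/3$. In that sector, therefore,

$$
|\cosh x|\ge c\,e^{\operatorname{Re}x},\qquad|2+\cosh2x|\ge c\,e^{2\operatorname{Re}x}. \tag{3.2}
$$

We also use Laplace inversion in the following form. Suppose that $\sigma(p)$ is holomorphic for $\operatorname{Re}p\ge\gamma$ and decays there faster than every power of $|p|$. Then $\sigma=\hat k$ for a smooth function $k$ that vanishes for $t\le0$, and

$$
\max_{[0,T]}|k'|\le C\int_{\operatorname{Re}p=\gamma}|p\,\sigma(p)|\,|dp|. \tag{3.3}
$$

**Lemma 3.2.** *Let $D\subset\Omega$ be open and $0\le s\le\operatorname{dist}(D,\omega)$. Then, in $D$,*

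$$
W(s)\hat y=\cosh(s\mu)\,\hat y,\qquad W(s)\hat w=\cosh(s\mu)\,\hat w-\frac{s\sinh(s\mu)}{2\mu}\,\hat y .
$$

**Proof.** By (F3), $W(s)G\hat u=0$ in $D$ for these $s$. So (3.1) gives, in $L^2(D)$,

$$
(\partial_s^2-\mu^2)W(s)\hat y=0,\qquad(\partial_s^2-\mu^2)W(s)\hat w=-W(s)\hat y .
$$

The initial values are $\hat y$ and $\hat w$, and the initial derivatives vanish. Solving these two ordinary differential equations gives the result. ∎

For $\ell_1>0$, let

$$
\kappa(t)=\frac{\ell_1}{2\sqrt\pi}\,t^{-3/2}e^{-\ell_1^2/(4t)}\quad(t>0),\qquad\kappa(t)=0\quad(t\le0).
$$

Then $\hat\kappa(p)=e^{-\ell_1\sqrt p}$ and $\int\kappa=1$. Fourier inversion gives

$$
\sup_{\mathbb R}|\kappa^{(j)}|\le\frac1\pi\int_0^\infty\tau^je^{-\ell_1\sqrt{\tau/2}}\,d\tau=\frac2\pi\,(2j+1)!\,\Big(\frac2{\ell_1^2}\Big)^{j+1}. \tag{3.4}
$$

Hence the translates of $\kappa$ are bounded in $\mathcal G_\ell$ whenever $\ell<\ell_1$.

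**Lemma 3.3.** *Let $D\subset\Omega$ be open and $0<\ell_1<a\le\operatorname{dist}(D,\omega)$. For all $j\ge0$,*

$$
\|\Delta^jy(T)\|_{L^2(D)}\le C^{j+1}(2j)!\ \sup_{0<r\le T}\ r\,\|(\kappa*w)(T-r)\|_{L^2(D_a)} .
$$

**Proof.** Take $\chi\in C_c^\infty(\ell_1,a)$ with $\int\chi=1$. In $D$ we have $\Delta^j\hat y=\mu^{2j}\hat y$. By Lemma 3.2 and (3.1), we also have there

$$
\hat y=\int\frac{\chi(s)}{\cosh s\mu}\,W(s)\hat y\,ds=\int\frac{\chi(s)}{\cosh s\mu}\,(\mu^2-\partial_s^2)W(s)\hat w\,ds .
$$

Integration by parts gives

$$
\Delta^j\hat y=\int_{\ell_1}^a\sigma_j(s,p)\,W(s)\,\hat\kappa\hat w\,ds,\qquad\sigma_j=\mu^{2j}e^{\ell_1\sqrt p}\,(\mu^2-\partial_s^2)\frac{\chi(s)}{\cosh s\mu}.
$$

On the support of $\chi$, the difference $s-\ell_1$ has a positive lower bound. Thus (3.2) implies

$$
|\sigma_j|\le C^{j+1}|p|^{j+1}e^{-c|p|^{1/2}} .
$$

By (3.3), $\sigma_j(s,\cdot)$ is the transform of a function with $|k_j(s,r)|\le C^{j+1}(2j)!\,r$ for $0\le r\le T$. Testing against $C_c^\infty(D)$ and inverting the Laplace transform, we obtain

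$$
\Delta^jy(T)=\int_{\ell_1}^a\!\int_0^Tk_j(s,r)\,W(s)(\kappa*w)(T-r)\,dr\,ds\quad\text{in }D .
$$

Now apply (F3). ∎

**Lemma 3.4.** *Let $F$ be a compact subset of an open set $D\subset\Omega$. Suppose that $v\in X$ satisfies $\|\Delta^jv\|_{L^2(D)}\le Q\,C_0^j\,(2j)!$ for all $j\ge0$. Then, for every $z\in X$ supported in $F$ and every $\xi>0$,*

$$
\|v-z\|\ge R(z,\xi)-CQe^{-c\xi},
$$

*where $c,C$ depend only on $F,D,C_0$.*

**Proof.** The series $\sum_j(-1)^jt^{2j}\Delta^jv/(2j)!$ defines a harmonic function of $(x,t)$ on $D\times\{t^2<1/(2C_0)\}$, with $L^2$ norm at most $CQ$. Interior estimates for harmonic functions give $|\partial^\beta v|\le QC^{|\beta|+1}|\beta|!$ on a compact neighbourhood $F'\subset D$ of $F$.

For $j\ge1$, take a smooth function $0\le\chi_j\le1$ supported in $F'$, equal to $1$ on $F$, with $|\partial^\beta\chi_j|\le(Cj)^{|\beta|}$ for $|\beta|\le2j$. These are the Ehrenpreis cutoffs. They are obtained by convolving an indicator function with $2j$ mollifiers of width $c/j$ [12, Section 1.4].

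Leibniz's rule gives $\|A^j(\chi_jv)\|\le CQ(C_1j)^{2j}$. Since $\chi_jz=z$,

$$
\|v-z\|\ge\|\chi_jv-z\|\ge R(z,\xi)-R(\chi_jv,\xi)\ge R(z,\xi)-CQ\,(C_1j/\xi)^{2j}.
$$

Choose $j=\lfloor\xi/(eC_1)\rfloor$. If this number is zero, use $\chi_1$ and the bound $\|\chi_1v\|\le Q$ instead. ∎

Put $\mathcal B_\ell(\eta)=\{b_0+g:\|g\|_\ell\le\eta\}$.

**Theorem 3.1.** *Let $b_0\in C[0,T]$ and $0<\ell<L$. Let $F\subset\Omega$ be compact with $\operatorname{dist}(F,\omega)>\ell$. If $z_{b_0}$ is supported in $F$, then*

$$
\delta_*\big(\mathcal B_\ell(\eta)\big)\ge R\big(z_{b_0},\,C\log(1/\eta)\big)-\eta,\qquad0<\eta\le\tfrac12 .
$$

**Proof.** The zero control has bounded error over $\mathcal B_\ell(\eta)$. We may therefore restrict the infimum to controls with $\|\mathcal E_bu\|\le C$ for all $b\in\mathcal B_\ell(\eta)$.

Choose $\ell<\ell_1<a<\operatorname{dist}(F,\omega)$ and $D=\{x\in\Omega:\operatorname{dist}(x,\omega)>a\}$. By (3.4), the function $g=c\eta\,\kappa(\cdot-r)$ satisfies $\|g\|_\ell\le\eta$ for every $r\in(0,T]$. It vanishes on $[0,r]$, and $(g*w)(T)=c\eta\,(\kappa*w)(T-r)$. Lemma 3.1 gives

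$$
r\,\|(\kappa*w)(T-r)\|\le C/\eta .
$$

Lemmas 3.3 and 3.4 now yield

$$
\|\mathcal E_{b_0}u-z_{b_0}\|\ge R(z_{b_0},\xi)-C\eta^{-1}e^{-c\xi}.
$$

Take $\xi$ to be a large multiple of $\log(1/\eta)$. ∎

We turn to part (ii) of the Main Problem. For a finite set $\Theta\subset[0,T]$, let $\mathcal B^m(\Theta)$ consist of the kernels $b_0+g$ such that $g\in C^\infty[0,T]$, $\|g\|_{C^m}\le1$, and $g$ vanishes near $\Theta$.

A control might now try to concentrate $w(T-\cdot)$ near $\Theta$, where the kernel is known. The proof shows that diffusion prevents this away from $\omega$.

**Theorem 3.2.** *Let $b_0\in C[0,T]$ and $m\ge1$, and let $F\subset\Omega\setminus\overline\omega$ be compact. If $z_{b_0}$ is supported in $F$ and $\Theta$ has at most $n$ points, $n\ge2$, then*

$$
\delta_*\big(\mathcal B^m(\Theta)\big)\ge R\big(z_{b_0},\,C\log n\big)-\frac1n .
$$

*The constant $C$ does not depend on $\Theta$.*

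**Proof.** As before, we may assume $\|\mathcal E_bu\|\le C$ for all $b\in\mathcal B^m(\Theta)$. For $\varrho\ge0$ put

$$
\Omega^\varrho=\{x\in\Omega:\operatorname{dist}(x,\omega)>\varrho\},\qquad N(\varrho)=\max_{0\le t\le T}\|w(t)\|_{L^2(\Omega^\varrho)} .
$$

*Step 1: regularity in time.* Let $0<s\le1$. Use the second identity of Lemma 3.2 at $s$ and at $2s$, and eliminate $\hat y$. This gives

$$
\hat w=\frac{4\cosh(s\mu)\,W(s)\hat w-W(2s)\hat w}{2+\cosh(2s\mu)}\quad\text{in }\Omega^{\varrho+2s}.
$$

By (3.2), both scalar multipliers are bounded by $Ce^{-cs|p|^{1/2}}$. By (3.3), their inverse transforms vanish at $0$ and have derivatives bounded by $Cs^{-4}$ on $[0,T]$. Using (F3), we obtain

$$
\|w(t)-w(t')\|_{L^2(\Omega^{\varrho+2s})}\le C_1s^{-4}|t-t'|\,N(\varrho),\qquad t,t'\in[0,T]. \tag{3.5}
$$

We take $C_1\ge\max(1,1/T)$.

*Step 2: a bump between the sample points.* Let $t\in[0,T]$ and $0<\varepsilon\le\min(1,T)$. Choose an interval of length $\varepsilon$ in $[0,T]$ that contains $T-t$. It has an open subinterval of length $3h=\varepsilon/(n+1)$ that is disjoint from $\Theta$.

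In the middle third of that subinterval, place a smooth bump $\theta\ge0$ with $\int\theta=1$ and $\|\theta\|_{C^m}\le Ch^{-m-1}$. The bump vanishes on $[0,h]$ and near $\Theta$. Lemma 3.1, applied to $g=\theta/\|\theta\|_{C^m}$, gives $\|(\theta*w)(T)\|\le Ch^{-m-2}$.

The vector $(\theta*w)(T)$ is an average of values $w(t')$ with $|t'-t|\le\varepsilon$. Since $t$ was arbitrary, (3.5) gives

$$
N(\varrho+2s)\le C_1\varepsilon s^{-4}N(\varrho)+C(n/\varepsilon)^{m+2}. \tag{3.6}
$$

*Step 3: absorption.* We use the standard iteration of Giaquinta and Giusti [9]. Fix $a\in(0,1]$ with $2a<\operatorname{dist}(F,\omega)$, and set $\vartheta=2^{-4(m+2)-1}$. For $i\ge0$, apply (3.6) with $\varrho=2s=2^{-i-1}a$ and $\varepsilon=\vartheta s^4/C_1$. We find

$$
N(2^{-i}a)\le\vartheta\,N(2^{-i-1}a)+Cn^{m+2}\,2^{4(m+2)i}.
$$

Iterate this inequality, and note that $\vartheta^iN(2^{-i}a)\le\vartheta^iN(0)\to0$. It follows that $N(a)\le Cn^{m+2}$, with $C$ independent of $u$.

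Finally, apply Lemma 3.3 with $D=\Omega^{2a}$ and $\ell_1=a/2$. Since $D_a\subset\Omega^a$ and $\int\kappa=1$, the supremum in that lemma is at most $TN(a)$. Lemma 3.4 then gives

$$
\|\mathcal E_{b_0}u-z_{b_0}\|\ge R(z_{b_0},\xi)-Cn^{m+2}e^{-c\xi}.
$$

Take $\xi$ to be a large multiple of $\log n$. ∎

**Remark 3.1.** Suppose that $z_{b_0}$ has compact support in $\Omega\setminus\overline\omega$ and that $R(z_{b_0},\xi)\ge c\xi^{-s}$ for some $s>0$ and all large $\xi$. Since $\|w(t)\|\le C\|u\|$ on $[0,T]$, Lemmas 3.3 and 3.4 show that $\log\|u\|\ge c\delta^{-1/s}$ for all $u\in U_\delta(b_0)$ and small $\delta$. The controls of Theorem 2.1 are then exponentially large. Their stability comes from cancellation and cannot be deduced from (1.3).

## 4. Application

We first estimate the penalty method used in [13]; see also [18]. Let the bounded linear operator $\widetilde{\mathcal E}:Y\to X$ and the vector $\tilde z\in X$ approximate $\mathcal E_b$ and $z_b$. They may come from an approximate kernel, a discretization, or both. Let $u_\epsilon$ minimize

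$$
\frac12\|u\|^2+\frac1{2\epsilon}\|\widetilde{\mathcal E}u-\tilde z\|^2\quad\text{over }Y .
$$

**Lemma 4.1.** *Let $s>0$, $\|b\|_\infty\le\Lambda$ and $\|A^{s/2}z_b\|\le\Lambda$. Suppose that $\|\widetilde{\mathcal E}-\mathcal E_b\|+\|\tilde z-z_b\|\le\nu$, and take $\epsilon=\nu^2$. For small $\nu>0$,*

$$
\|\mathcal E_bu_\epsilon-z_b\|\le C|\log\nu|^{-s}.
$$

**Proof.** Let $v$ be the control of Lemma 2.1 with $\mathcal E_bv=\Pi_\xi z_b$. By minimality of $u_\epsilon$,

$$
\begin{aligned}
\|\mathcal E_bu_\epsilon-z_b\|&\le\|\widetilde{\mathcal E}u_\epsilon-\tilde z\|+\nu\|u_\epsilon\|+\nu\\
&\le\sqrt2\,\big(\|\widetilde{\mathcal E}v-\tilde z\|+\nu\|v\|\big)+\nu\le C\big(\xi^{-s}+\nu e^{C\xi}\big).
\end{aligned}
$$

Choose $\xi=c|\log\nu|$ with $c$ small. ∎

Fix $m\ge1$ and $b_0\in C^m[0,T]$, and let $\mathcal K=\{b:\|b-b_0\|_{C^m}\le1\}$. An *$n$-point method* is a deterministic procedure that evaluates $b$ at no more than $n$ points, possibly chosen adaptively, and returns a control in $Y$. It may use $\Omega,\omega,T,\mathcal K$ and the data exactly, and it may compute without limit. Let $\delta_n$ be the infimum, over all such methods, of the largest final error in (1.1) for $b\in\mathcal K$.

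**Theorem 4.1.** *Let the suprema below be taken over one of the following two classes of data:*

*(a) $y_0=0$ and $\|A^{s/2}y_d\|\le1$, where $s>0$;*

*(b) $\|y_0\|\le1$ and $y_d=0$, where we assume $b_0(T)\ne0$ and put $s=4$.*

*Then the following hold.*

*(i) If $b_0\in C[0,T]$ and $0<\ell<L$, then $\sup\delta_*(\mathcal B_\ell(\eta))\asymp|\log\eta|^{-s}$ as $\eta\to0$.*

*(ii) If $m\ge1$ and $b_0\in C^m[0,T]$, then $\sup\delta_n\asymp(\log n)^{-s}$ as $n\to\infty$.*

*The penalty method attains both rates.*

**Proof.** By (1.2), $K_b(T,\tau)=\tau\,b(T-\tau)+O(\tau^2)$. Hence $|f_\lambda^b(T)|\le C\lambda^{-2}$ on bounded sets of kernels, and $\lambda^2f_\lambda^{b_0}(T)\to b_0(T)$ as $\lambda\to\infty$.

*Upper bounds.* In both classes, $\|A^{s/2}z_b\|\le C$. For (i), apply Lemma 4.1 with $\widetilde{\mathcal E}=\mathcal E_{b_0}$, $\tilde z=z_{b_0}$ and $\nu=C\eta$. For (ii), let $\tilde b$ be the piecewise linear interpolant of $b$ at $n$ equally spaced points. Apply the lemma with $\mathcal E_{\tilde b}$, $z_{\tilde b}$ and $\nu=C/n$. In each case, the required approximation bound follows from (1.3).

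*Lower bounds.* In class (b), $f_\lambda^{b_0}(T)$ vanishes for only finitely many eigenvalues, say $N$ counted with multiplicity. Every $z\in D(A^2)$ orthogonal to the corresponding eigenfunctions equals $-S_{b_0}(T)y_0$ for some $y_0$ with $\|y_0\|\le C\|A^2z\|$. In class (a), put $N=0$.

Fix a closed ball $F\subset\Omega$ with $\operatorname{dist}(F,\omega)>\ell$; for (ii), any $\ell\in(0,L)$ will do. Fix also a nonzero $\theta\in C_c^\infty(\mathbb R^d)$. For $K\ge1$ and large $\xi$, there are $N+1$ translates of $\theta(K\xi x)$ with disjoint supports in $F$. Some nonzero linear combination $\psi$ of them makes $z=\Delta\psi$ orthogonal to the $N$ eigenfunctions above.

Scaling, together with interpolation between integer powers of $A$, gives

$$
\|A^{s/2}z\|\le C(K\xi)^s\|z\|,\qquad\|\Pi_\xi z\|\le\xi^2\|\psi\|\le CK^{-2}\|z\| .
$$

Fix $K$ so large that $R(z,\xi)\ge\|z\|/2$. After multiplication by a scalar, $z=z_{b_0}$ for normalized data in the given class, and $R(z,\xi)\ge c\xi^{-s}$. Theorem 3.1, with $\xi=C\log(1/\eta)$, proves (i).

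For (ii), choose these data with $\xi=C\log n$, where $C$ is the constant of Theorem 3.2. Run any $n$-point method on $b_0$, and let $\Theta$ be the set of points it reads. The method returns the same control for every kernel in $\mathcal B^m(\Theta)\subset\mathcal K$; this is the usual adversary argument [21]. By Theorem 3.2, its worst-case error is at least $c(\log n)^{-s}-1/n$. ∎

**Remark 4.1.** With time step $k$, the left rectangle rule of [13] reads $b$ at $T/k$ points. For a localized control, the resulting error in the true equation is therefore at least $c|\log k|^{-s}$ in the worst case. This holds for every spatial mesh and every penalty parameter. Quadrature of higher order or adaptive nodes cannot improve the rate in terms of the number of kernel values. The unfavourable kernel is allowed to depend on $k$.

**Remark 4.2.** Comparing Theorems 2.1 and 4.1(i) at $b_0=0$ gives

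$$
L\le\ell_0\le T_w/2 .
$$

If $\Omega$ and $\omega$ are intervals, then $T_w=2L$. The same holds when $\Omega$ is the unit ball and $\omega=\{r<|x|<1\}$, by the geometric control theorem [2]. In these cases the threshold is exactly $\ell=L$. We do not settle the value $\ell=L$ itself, nor the range $L\le\ell\le\ell_0$ in other geometries.

**Remark 4.3.** For $\beta,H>0$, consider the Gevrey norm $\sup_j\|g^{(j)}\|_\infty/(H^jj!^{\,\beta})$. Up to constants, it dominates every $\|\cdot\|_\ell$ if $\beta<2$, and it is dominated by every $\|\cdot\|_\ell$ if $\beta>2$. So for $b_0$ of finite norm and every $\omega$ with $L>0$, the accuracy is $O(\eta)$ below order two. Above order two it is logarithmic in the worst case.

Theorem 2.1 also shows that few samples suffice when $\ell>\ell_0$.

**Theorem 4.2.** *Let $\ell>\ell_0$. Let $\mathcal B$ be a nonempty set of kernels with $\|b\|_\ell\le\Lambda$ that all take the same values at the points $iT/n$, $0\le i\le n$. Then $\delta_*(\mathcal B)\le Ce^{-c\sqrt n}$ for all data with $\|y_0\|+\|y_d\|\le1$.*

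**Proof.** We may assume that $n$ is large. Let $b_0,b\in\mathcal B$, $g=b-b_0$ and $k=T/n$. Take $j=\lfloor c\sqrt n\rfloor$, with $c$ so small that $kq_j\le e^{-4}$.

Every $t\in[0,T]$ lies in a subinterval of length $jk$ that contains $j+1$ zeros of $g$. By Rolle's theorem, $g^{(i)}$ has at least $j-i$ zeros there. For $i\le j/2$, the interpolation remainder formula gives

$$
\|g^{(i)}\|_\infty\le\frac{(jk)^{j-i}}{(j-i)!}\,2\Lambda M_j\le2\Lambda e^j(kq_j)^{j-i}M_i\le2\Lambda e^{-j}M_i .
$$

For $i>j/2$ we use $\|g^{(i)}\|_\infty\le2\Lambda M_i$. With $\ell_0<\ell'<\ell$ fixed, these bounds give

$$
\|g\|_{\ell'}\le2\Lambda\max\{e^{-j},(\ell'/\ell)^j\}\le Ce^{-c\sqrt n}.
$$

Apply Theorem 2.1 in $\mathcal G_{\ell'}$, and let $\delta\to0$. ∎

## 5. An example

The experiment in [13] has $\Omega=(0,1)$, $T=1$ and $b_0(t)=e^{-\pi^2t}$, with a control acting on the whole interval. We keep the equation and restrict the control to $\omega=(a,1)$, where $0<a<1$.

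Then $\ell_0=L=a$. The kernel $b_0$ belongs to every $\mathcal G_\ell$, and $b_0(1)\ne0$. For the task of steering initial states with $\|y_0\|\le1$ towards zero, Theorems 2.1, 4.1 and 4.2 give the following.

| What is known about $b$ | Best worst-case value of $\lVert y(1)\rVert$ |
|---|---|
| $\lVert b-b_0\rVert_\ell\le\eta$, with $\ell>a$ | $O(\eta)$ |
| $\lVert b-b_0\rVert_\ell\le\eta$, with $\ell<a$ | $\asymp\lvert\log\eta\rvert^{-4}$ |
| $n+1$ equally spaced values and $\lVert b\rVert_\ell\le\Lambda$, with $\ell>a$ | $O(e^{-c\sqrt n})$ |
| $n$ values at optimally chosen points and $\lVert b-b_0\rVert_{C^m}\le1$ | $\asymp(\log n)^{-4}$ |

Thus, for a fixed $\ell\in(0,1)$, the attainable accuracy changes from $O(\eta)$ to $|\log\eta|^{-4}$ when the length $a$ of the uncontrolled interval passes $\ell$.
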